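\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Construction of $\eps$-Nash Equilibria for the\\
Multi-player Dynkin Game of Hamad\`ene, Hassani and Morlais}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $N$-player nonzero-sum Dynkin game in discrete time with infinite horizon. The payoffs are dominated by an integrable random variable, and no player gains by joining an opponent who stops alone. Hamad\`ene, Hassani and Morlais proved that such a game has an $\eps$-Nash equilibrium in stopping times for every $\eps>0$. We give an elementary proof. The game is cut when some player would first stop if she had no opponents, and is then solved by one finite backward induction. Neither Snell envelopes nor martingale convergence are needed. With a finite horizon, the same argument gives an exact equilibrium. Independently, we give a short proof that the original iterative scheme converges to an $\eps$-Nash equilibrium.
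\end{abstract}

\noindent{\bf AMS Classification subjects}: 91A15; 91A55; 60G40.

\medskip
\noindent{\bf Keywords}: Dynkin game; Nash equilibrium point; Pure strategy; Stopping time; Backward induction.

\section{Introduction}

Stopping games go back to Dynkin (1969), who solved a zero-sum game in which only one of the two players may stop at any given date. Neveu (1975) allowed simultaneous stopping under an order condition on the payoffs. Rosenberg et al (2001) removed this condition by allowing randomized strategies.

For nonzero-sum games, early results concern two players and payoffs of a special form (Morimoto 1986; Ohtsubo 1987). With integrable payoff processes, randomized $\eps$-equilibria exist for two players (Shmaya and Solan 2004). They also exist for three players, and for any number of players when the filtration is conditionally atomless (Simon et al 2026).

This note is about pure strategies. Each of $N$ players selects a stopping time. The game ends at the smallest of these times, say $R$, and player $i$ receives $X^{i,I}_R$, where $I$ is the set of players who stop at $R$. Besides integrability, the only hypothesis is $X^{i,\{i,j\}}\le X^{i,\{j\}}$, called Assumption (A). Under a further condition at infinity, Hamad\`ene and Hassani (2014) obtained an exact equilibrium. Without that condition, Hamad\`ene, Hassani and Morlais (2022), cited below as HHM, obtained an $\eps$-Nash equilibrium point ($\eps$-{\bf NEP}) for every $\eps>0$. Their proof, the only one we know of, follows the method of Hamad\`ene and Zhang (2010). The players revise their stopping times in circular order infinitely often, each revision solves an infinite horizon optimal stopping problem, and the limit is shown to be an $\eps$-{\bf NEP}.

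We replace this iteration by two steps.

(i) Each player chooses a stopping time $\sigma_i$ which is $\eps$-optimal when nobody else ever stops. These times can be taken in $\{0,\dots,n\}\cup\{\infty\}$ for some integer $n$.

(ii) The game is solved backwards from $\rho=n\wedge\sigma_1\wedge\dots\wedge\sigma_N$, with at most one player stopping at each date and nobody stopping after $\rho$.

\noindent Backward induction and (A) exclude any gain from a deviation before $\rho$. A player who reaches $\rho$, and whose opponents do not stop there, is alone from then on. She is following $\sigma_i$, so she can gain at most $\eps$.

Extending an approximate equilibrium backwards from a bounded stopping time is a standard device for randomized strategies; see Shmaya and Solan (2004) and Simon et al (2026, Lemma 3.1). The use of (A) together with a single stopping player is taken from HHM. What we have not found in earlier work is the choice of $\rho$, which makes any analysis of the game at infinity unnecessary.

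Section 2 states the problem and carries out step (i). Section 3 describes the backward scheme, and Section 4 completes the proof of the existence theorem. HHM phrase their Theorem 2 as a property of the limit of their own scheme. To cover that formulation too, Section 5 gives it a short independent proof. Section 6 shows by an example that $\rho$ cannot simply be replaced by a large constant.

\section{Setting and hypotheses}

Let $\N=\{0,1,\dots\}$ and $\bar\N=\N\cup\{\infty\}$. We work on a probability space $(\Omega,\cF,\mathbf P)$ with a filtration $(\cF_t)_{t\in\N}$ and, as in HHM, $\cF=\cF_\infty=\bigvee_t\cF_t$. We write $\E_t=\E[\,\cdot\,|\cF_t]$, and $\cT$ is the set of $\bar\N$-valued stopping times. Relations between random variables hold almost surely, and $\inf\emptyset=\infty$.

The set of players is $\cJ=\{1,\dots,N\}$, with $N\ge2$. For each $i\in\cJ$ and each nonempty $I\subseteq\cJ$, an adapted real process $(X^{i,I}_t)_{t\in\bar\N}$ is given. Throughout the paper we suppose that
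\[
M:=\max_{i,I}\ \sup_{t\in\bar\N}|X^{i,I}_t|\quad\text{is integrable}
\]
and that the following holds.

\begin{assumption}[A]
$X^{i,\{i,j\}}_t\le X^{i,\{j\}}_t$ for all $i,j\in\cJ$ and $t\in\N$.
\end{assumption}

A \emph{profile} is an element $T=(T_1,\dots,T_N)$ of $\cT^N$. It gives player $i$ the payoff
\[
J_i(T)=X^{i,I}_R,\qquad\text{where } R=R(T)=\min_jT_j\ \text{ and }\ I=\{j:T_j=R\}.
\]
In particular $J_i(T)=X^{i,\cJ}_\infty$ when nobody stops. We write $(\tau,T_{-i})$ for the profile obtained by replacing $T_i$ with $\tau$.

\begin{definition}
Let $\eps\ge0$. A profile $T$ is an $\eps$-{\bf NEP} if
\begin{equation}\label{nep}
\E[J_i(\tau,T_{-i})]\le\E[J_i(T)]+\eps
\end{equation}
for all $i\in\cJ$ and $\tau\in\cT$.
\end{definition}

If her opponents never stop, player $i$ earns $S^i_\tau$ by using $\tau$, where
\[
S^i_t:=X^{i,\{i\}}_t\quad(t\in\N),\qquad S^i_\infty:=X^{i,\cJ}_\infty .
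\]

\begin{lemma}\label{solo}
For every $\eps>0$ there are $n\in\N$ and stopping times $\sigma_1,\dots,\sigma_N$ with values in $\{0,\dots,n\}\cup\{\infty\}$ such that
\begin{equation}\label{opt}
\E[S^i_\tau]\le\E[S^i_{\sigma_i}]+\eps\qquad\text{for all } i\in\cJ,\ \tau\in\cT .
\end{equation}
\end{lemma}

\begin{proof}
The supremum of $\E[S^i_\tau]$ over $\cT$ is finite, so some $\sigma_i'\in\cT$ attains it to within $\eps/2$. Put $\sigma_i=\sigma_i'$ if $\sigma_i'\le n$, and $\sigma_i=\infty$ otherwise. This is a stopping time, and the change costs at most $2\E[M1_{\{n<\sigma_i'<\infty\}}]$. By dominated convergence, this cost is below $\eps/2$ for all $i$ when $n$ is large.
\end{proof}

\section{The backward scheme and its properties}

Fix $n\in\N$ and stopping times $\sigma_1,\dots,\sigma_N$ with values in $\{0,\dots,n\}\cup\{\infty\}$, and let
\[
\rho=n\wedge\sigma_1\wedge\dots\wedge\sigma_N .
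\]
We define the player $a_t$ who is asked to stop at date $t$, with $a_t=0$ meaning nobody, and the payoff $G^i_t$ that player $i$ obtains if date $t$ is reached. Start from $G^i_{n+1}=S^i_\infty$. For $t=n,n-1,\dots,0$, set:

\medskip
(a) $D_t=\begin{cases}
\{i\in\cJ: S^i_t>\E_t[G^i_{t+1}]\}&\text{on }\{t<\rho\},\\
\{i\in\cJ:\sigma_i=t\}&\text{on }\{t=\rho\},\\
\emptyset&\text{on }\{t>\rho\};
\end{cases}$

\medskip
(b) if $D_t\ne\emptyset$, then $a_t=\min D_t$ and $G^i_t=X^{i,\{a_t\}}_t$ for all $i$;

\medskip
(c) if $D_t=\emptyset$, then $a_t=0$ and $G^i_t=G^i_{t+1}$ for all $i$.

\medskip
\noindent At each step $|G^i_t|\le M$ and $a_t$ is $\cF_t$-measurable. Hence
\begin{equation}\label{profile}
T^*_i=\inf\{t\le n: a_t=i\},\qquad i\in\cJ,
\end{equation}
are stopping times. Under $T^*$, no two players stop at the same finite date, and nobody stops at a finite date after $\rho$. By (b) and (c), $J_i(T^*)=G^i_0$.

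Put $V^i_t=\E_t[G^i_t]$ for $t\le n$, and $\theta_i=\min_{j\ne i}T^*_j$.

\begin{proposition}\label{back}
Let $i\in\cJ$. Then $V^i_t\ge S^i_t$ on $\{t<\theta_i\wedge\rho\}$, and $\E[V^i_\nu]\le\E[J_i(T^*)]$ for every stopping time $\nu\le\theta_i\wedge\rho$.
\end{proposition}

\begin{proof}
On $\{t<\theta_i\wedge\rho\}$ we have $a_t\in\{i,0\}$. If $a_t=i$, then $V^i_t=S^i_t>\E_t[G^i_{t+1}]$. If $a_t=0$, then $V^i_t=\E_t[G^i_{t+1}]\ge S^i_t$. In both cases $V^i_t\ge S^i_t$ and $V^i_t\ge\E_t[V^i_{t+1}]$. Therefore
\[
\E[V^i_\nu]=\E[V^i_0]+\sum_{t=0}^{n-1}\E\big[1_{\{t<\nu\}}(V^i_{t+1}-V^i_t)\big]\le\E[V^i_0]=\E[J_i(T^*)].\qedhere
\]
\end{proof}

\section{Existence of an $\eps$-Nash equilibrium}

\begin{theorem}\label{main}
Suppose that $\E[M]<\infty$ and that (A) holds. Then the game has an $\eps$-{\bf NEP} in stopping times for every $\eps>0$. More precisely, if the times $\sigma_i$ of Section 3 satisfy \eqref{opt} for some $\eps\ge0$, then the profile $T^*$ of \eqref{profile} is an $\eps$-{\bf NEP}.
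\end{theorem}

\begin{proof}
By Lemma \ref{solo}, it suffices to prove the second assertion. Fix $i\in\cJ$ and $\tau\in\cT$. Write $S,G,V,\theta$ for $S^i,G^i,V^i,\theta_i$, and set
\[
J=J_i(\tau,T^*_{-i}),\qquad \nu=\tau\wedge\theta\wedge\rho .
\]
The following three events partition $\Omega$.

\smallskip
(i) On $\{\tau<\theta\wedge\rho\}$, player $i$ stops first and alone. Thus $J=S_\tau\le V_\tau=V_\nu$ by Proposition \ref{back}.

\smallskip
(ii) On $\{\theta\le\tau\wedge\rho\}$, exactly one opponent stops at $\theta$, namely $j=a_\theta$. So $J$ is either $X^{i,\{j\}}_\theta$ or $X^{i,\{i,j\}}_\theta$. By (A), $J\le X^{i,\{j\}}_\theta=V_\theta=V_\nu$.

\smallskip
(iii) On $B=\{\rho\le\tau,\ \rho<\theta\}$, we have $\nu=\rho$ and $\theta=\infty$, so $J=S_\tau$. Moreover $a_\rho\in\{i,0\}$. If $a_\rho=i$, then $\sigma_i=\rho$ and $G_\rho=S_\rho$. If $a_\rho=0$, then no $\sigma_j$ equals $\rho$, which forces $\rho=n$, $\sigma_i=\infty$ and $G_\rho=S_\infty$. In both cases $G_\rho=S_{\sigma_i}$.

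\smallskip
Since $B\in\cF_\rho$, case (iii) gives $\E[V_\nu1_B]=\E[G_\rho1_B]=\E[S_{\sigma_i}1_B]$. Adding the three cases, we get
\[
\E[J]\le\E[V_\nu]+\E[(S_\tau-S_{\sigma_i})1_B].
\]
The first term is at most $\E[J_i(T^*)]$ by Proposition \ref{back}. For the second, let $\tau'=\tau$ on $B$ and $\tau'=\sigma_i$ on $B^c$. This is a stopping time, because $B\in\cF_\rho$, $\tau\ge\rho$ on $B$, and $\sigma_i\ge\rho$. The second term equals $\E[S_{\tau'}]-\E[S_{\sigma_i}]$, which is at most $\eps$ by \eqref{opt}.
\end{proof}

The finite horizon case follows through the embedding used in HHM, and here one can take $\eps=0$.

\begin{corollary}
Let $H\in\N$. Suppose that the payoffs are given for $t\le H$, are adapted and integrable, and satisfy (A). Then the game played with stopping times bounded by $H$ has a $0$-{\bf NEP}.
\end{corollary}

\begin{proof}
Set $X^{i,I}_t=X^{i,\cJ}_H$ for all $I$ and $H\le t\le\infty$. This does not alter the finite horizon game, where all players stop together if date $H$ is reached. The extended game satisfies (A), and its payoffs are unchanged when each $T_j$ is replaced by $T_j\wedge H$. An optimal stopping problem with finite horizon and integrable rewards has an optimal stopping time (Chow et al 1971, Chapter 3). So \eqref{opt} holds with $\eps=0$ for some $\sigma_i\le H$. By Theorem \ref{main} with $n=H$, the profile $(T^*_i\wedge H)_{i\in\cJ}$ is a $0$-{\bf NEP}.
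\end{proof}

\section{The limit of the circular scheme}

The existence proof is complete, and does not depend on this section. We now show that the particular profile built by HHM is also an $\eps$-{\bf NEP}. Fix $\eps>0$.

We first recall their scheme. Given a profile $T$ and a player $i$, let $\theta=\min_{j\ne i}T_j$ and $I=\{j\ne i:T_j=\theta\}$. For $t\in\bar\N$, put
\[
U^{i,T}_t=\begin{cases}
X^{i,I}_\theta\vee X^{i,I\cup\{i\}}_\theta&\text{if }\theta\le t\text{ and }\theta<\infty,\\
S^i_t&\text{otherwise,}
\end{cases}
\qquad
W^{i,T}_t=\esssup_{\tau\in\cT,\ \tau\ge t}\E_t[U^{i,T}_\tau],
\]
and let $\mu^{i,T}=\min\{t\in\bar\N:W^{i,T}_t\le U^{i,T}_t+\eps\}$. None of these objects depends on $T_i$. A \emph{move} of player $i$ replaces $T_i$ by $\mu^{i,T}$ on the event $\{\mu^{i,T}<R(T)\}$ and changes nothing else. The result is again a profile.

Start from $T^0=(\infty,\dots,\infty)$, and obtain $T^m$ from $T^{m-1}$ by a move of the player $i\equiv m\pmod N$. Then $T^m_i$ is the time called $\tau_{N+m}$ in Section 3 of HHM. Indeed, in their notation, rule (f) gives $\tau_n=\mu_n$ if $\mu_n<\tau_{n-N}\wedge\theta_n$, and $\tau_n=\tau_{n-N}$ otherwise. Each coordinate of $T^m$ is nonincreasing in $m$ with values in $\bar\N$. Hence $T^m(\omega)$ is eventually equal to a limit $T^\infty(\omega)$, and $T^\infty$ is a profile.

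We need one fact about optimal stopping. It is part of Theorem 1 of HHM, and the proof below is a condensed form of theirs.

\begin{lemma}\label{snell}
Write $U,W,\mu$ for $U^{i,T},W^{i,T},\mu^{i,T}$. Then $\E[U_\tau]\le\E[U_\mu]+\eps$ for all $\tau\in\cT$.
\end{lemma}

\begin{proof}
The family $\{\E_{t+1}[U_\tau]:\tau\ge t+1\}$ is closed under maxima, so $\E_t$ commutes with its essential supremum. This gives the usual equation $W_t=U_t\vee\E_t[W_{t+1}]$. Also $|W_t|\le\E_t[M]$. Thus $(W_t)_{t\in\N}$ is a supermartingale with an almost sure limit $L$, and $(W_{t\wedge\mu})_{t\in\N}$ is a uniformly integrable martingale. It follows that
\[
\E[U_\tau]\le\E[W_0]=\E[W_\mu1_{\{\mu<\infty\}}+L1_{\{\mu=\infty\}}].
\]
As $W_\mu\le U_\mu+\eps$, it remains to show that $L\le U_\infty$ on $\{\mu=\infty\}$. For $s\le t$ we have $W_t\le\E_t[\sup_{s\le r\le\infty}U_r]$. Let $t\to\infty$, using L\'evy's martingale convergence theorem, and then $s\to\infty$. We obtain $L\le U_\infty\vee\limsup_tU_t$. On $\{\mu=\infty\}$ we also have $L\ge\limsup_tU_t+\eps$, so $L\le U_\infty$ there.
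\end{proof}

HHM compare successive rounds of the scheme through nested inductions. It is enough to note two properties which are preserved by a single move.

\begin{proposition}\label{inv}
Let $T=T^m$ and $R=R(T)$. Then:

(i) on $\{R<\infty\}$, exactly one player $j$ has $T_j=R$;

(ii) $W^{k,T}_R\le U^{k,T}_R+\eps$ for every $k\in\cJ$.

\noindent Moreover, if $m\ge1$ and $i\equiv m\pmod N$, then $R=\mu^{i,T}$.
\end{proposition}

\begin{proof}
Both (i) and (ii) hold for $T^0$, since $W_\infty=U_\infty$. Suppose they hold for $T$. Let $T'$ result from a move of player $i$, and put $R'=R(T')$ and $C=\{\mu^{i,T}<R\}$.

On $C$, player $i$ now stops strictly first, and on $C^c$ nothing has changed. So (i) holds for $T'$. By (ii) we have $\mu^{i,T}\le R$, whence $R'=\mu^{i,T}=\mu^{i,T'}$. This proves the last assertion for $T'$, and also (ii) for $k=i$.

Let $k\ne i$ and $t\in\bar\N$. On the event $C\cap\{R'=t\}\in\cF_t$, an opponent of $k$ stops at $t$. There $U^{k,T'}$ is constant from $t$ on, so $W^{k,T'}_t=U^{k,T'}_t$. On the event $C^c\cap\{R'=t\}\in\cF_t$, we have $R=t$ and the processes $U^{k,T'}$ and $U^{k,T}$ coincide. There $W^{k,T'}_t=W^{k,T}_t$, and (ii) is inherited from $T$.
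\end{proof}

\begin{theorem}
Suppose that $\E[M]<\infty$, that (A) holds and that $\eps>0$. Then the limit $T^\infty$ of the circular scheme is an $\eps$-{\bf NEP}.
\end{theorem}

\begin{proof}
Fix $i\in\cJ$ and $\tau\in\cT$. Let $T=T^m$ with $m\ge1$ and $m\equiv i\pmod N$, and let $R=R(T)$. By the definition of $U^{i,T}$, we have $J_i(\tau,T_{-i})\le U^{i,T}_\tau$. We also have $U^{i,T}_R=J_i(T)$. This is clear if $R=\infty$ or if $i$ alone stops at $R$. Otherwise, by Proposition \ref{inv}(i), a single player $j\ne i$ stops at $R$, and by (A) both sides equal $X^{i,\{j\}}_R$.

Since $R=\mu^{i,T}$, Lemma \ref{snell} yields
\[
\E[J_i(\tau,T^m_{-i})]\le\E[J_i(T^m)]+\eps .
\]
Let $m\to\infty$ along $m\equiv i\pmod N$. The profiles $T^m(\omega)$ are eventually equal to $T^\infty(\omega)$ and the payoffs are dominated by $M$, so \eqref{nep} holds for $T^\infty$.
\end{proof}

\section{Illustration of the backward scheme}

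Let $N=2$, and let the filtration be generated by independent variables $(\xi_t)_{t\in\N}$, uniform on $\{0,1,2\}$. All payoffs at infinity are $0$. For $t\in\N$ and $j\ne i$, set
\[
X^{i,\{i\}}_t=\begin{cases}1&\text{if }\xi_t=i,\\-1&\text{otherwise,}\end{cases}
\qquad X^{i,\{j\}}_t=4,\qquad X^{i,\{1,2\}}_t=0 .
\]
Assumption (A) holds.

Suppose first that the game is simply truncated at $n$, so that the first line of rule (a) in Section 3 is used at every date $t\le n$. Then $a_n=\xi_n$. Before $n$, waiting is worth $(0+1+4)/3>1$, so nobody stops. On $\{\xi_n=0\}$ the game never ends, and player $i$ gains $1$ there by stopping at the next date with $\xi_t=i$. Her expected gain is $1/3$, however large $n$ is.

Now apply the scheme with $\sigma_i=\inf\{t\le n:\xi_t=i\}$. These times satisfy \eqref{opt} with $\eps=(2/3)^{n+1}$. For $t<\rho$ we have $S^1_t=S^2_t=-1$, so $a_t=0$, while $a_\rho=\xi_\rho$. Thus the first player whose number is drawn by date $n$ stops, and her opponent never does. A deviation can improve a payoff only on $\{\xi_0=\dots=\xi_n=0\}$, and by at most $1$. Its expected gain is therefore at most $3^{-(n+1)}\le\eps$, in agreement with Theorem \ref{main}.

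\end{document}
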